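# The Communication Cost of Global Fairness in Federated Learning: Beyond Proper Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model should be as fair and as accurate as one trained on the pooled data, although clients disclose only summaries. Wang, Payani, Lee and Kompella showed how to train with summary statistics for *proper* group-based fairness metrics, and left open calibration, general group-based metrics, and multi-class problems. We determine how much must be disclosed. With $K$ clients, the centralized fairness–accuracy optimum can be reached within $\varepsilon$ using $\tilde O(K)$ bits for every proper metric. For calibration, $\tilde\Theta(K^{3/4}\varepsilon^{-1/2})$ bits are necessary and sufficient, however many rounds are allowed. The same rate holds for every nontrivial improper metric, at all small positive bias tolerances and all misclassification costs but at most one. Properness is therefore exactly the condition under which a few summary statistics always suffice. For calibration with $m$ outcomes and at least $m$ groups, the rate is $\tilde\Theta(K^{3/(m+2)}\varepsilon^{-2(m-1)/(m+2)})$, whose exponents approach those of uploading a raw sample.

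## 1 Introduction

Hospitals, lenders and personal devices hold records that cannot be gathered in one place. Federated learning [1] lets them train a model together by exchanging short messages with a server. When the model makes decisions about people, it is also expected to treat demographic groups equitably across the whole population, which no single client sees.

Wang et al. [2] showed that fairness at every client does not give fairness in the population. They formalized *group-based* metrics as differences of two ratios of expectations, and called a metric *proper* if its denominators do not depend on the model. For proper metrics, their algorithm FedGFT reaches a stationary point of a globally penalized objective using summary statistics. Statistical parity and equal opportunity are proper. Calibration, the criterion usually invoked in defense of risk assessment tools [4], is not. They asked how to extend their results to calibration, to all group-based metrics, and to many classes and groups.

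For any group-based metric, the bias of one given model can be computed from four numbers per client. The difficulty lies in finding the most accurate fair model. It could be that properness is only a convenience of one algorithm. We prove that it marks an exponential gap in communication that no algorithm can avoid.

We make three contributions.

1. We prove a dichotomy for group-based metrics. Proper metrics need polylogarithmically many bits per client. Every other nontrivial metric needs $\tilde\Theta(K^{3/4}\varepsilon^{-1/2})$ bits in total, under the qualifications in Theorem 5.1. The lower bound holds even when all clients share a publicly known regression function and have identical base rates.
2. We determine the cost of calibration. For binary outcomes we cover every misclassification cost and every tolerance. For $m$ outcomes and at least $m$ groups we obtain the exact exponents in both $K$ and $\varepsilon$.
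3. We give one protocol that attains these polynomial rates for every criterion and arbitrary data heterogeneity. Its first round recovers the whole set of achievable confusion tables. Calibration is thus as hard as any group-based criterion can be.

## 2 Preliminaries

### 2.1 Federated learning

There are $K$ clients with public weights $w_k\ge0$ summing to one. Client $k$ knows a distribution $\mathcal D_k$ of $(X,A,Y)$, for instance its empirical distribution. Here $X$ is the predictor, $A\in\{0,\dots,G-1\}$ is the group, and $Y\in\{0,\dots,m-1\}$ is the outcome. The global distribution is $\sum_kw_k\mathcal D_k$. The *score* of client $k$ is the vector $\eta_k(x,a)=\mathbb P_k(Y=\cdot\mid X=x,A=a)$.

A *protocol* is any interactive exchange of bits between the clients and a server that has no input. Public randomness and unlimited computation are allowed. The next speaker is determined by the earlier messages and the public randomness. The cost is the worst-case total number of bits. Every federated training algorithm with quantized messages is such a protocol.

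At the end, client $k$ holds a classifier $f_k(x,a)\in[0,1]$, the probability of the decision $\hat Y=1$. We write $f=(f_k)_k$. Our lower bounds allow $f_k$ to depend arbitrarily on the client's data. Our protocols output one common function of the score and the group, which is a single global model when the clients share a score.

### 2.2 Group fairness

Three families of criteria are standard. Independence asks that $\hat Y$ be independent of $A$, and gives statistical parity. Separation asks for the same given $Y$, and gives equalized odds and equal opportunity [3]. Sufficiency asks that $Y$ be independent of $A$ given $\hat Y$. Its restriction to $\hat Y=1$ is called well-calibration in [2] and predictive parity in [4]. We use "calibration" in this sense.

## 3 Problem formulation

The *confusion table* of $f$ is $T(f)=(T_a)_a$, where $T_a=(\pi_a,z_a)\in\mathbb R^m\times\mathbb R^m$ and, under the global distribution,
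$$\pi_{a,y}=\mathbb P(A=a,Y=y),\qquad z_{a,y}=\mathbb P(\hat Y=1,A=a,Y=y).$$
For a function $\alpha(\hat y,y)$, put $\alpha'=\alpha(1,\cdot)-\alpha(0,\cdot)\in\mathbb R^m$ and
$$\alpha(T_a)=\langle\alpha(0,\cdot),\pi_a\rangle+\langle\alpha',z_a\rangle=\mathbb E[\alpha(\hat Y,Y)\mathbb 1_{A=a}].$$
The next definition is that of [2], with the same statistic measured in every group.

**Definition 3.1 (Group-based metrics).** A *group-based metric* is a pair of functions $0\le\alpha\le\beta\le1$ of $(\hat y,y)$. Its bias is
$$F=\max_{a\ne a'}\left|\frac{\alpha(T_a)}{\beta(T_a)}-\frac{\alpha(T_{a'})}{\beta(T_{a'})}\right|.$$
It is *proper* if $\beta'=0$, and *nontrivial* if $\alpha$ and $\beta$ are linearly independent. A *criterion* is a finite list of metrics, and is proper if they all are.

Fix a tolerance $\tau\ge0$. Since denominators can vanish, we clear them and define the *violation*
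$$\Psi(T)=\max\big\{|\alpha(T_a)\beta(T_{a'})-\alpha(T_{a'})\beta(T_a)|-\tau\beta(T_a)\beta(T_{a'})\big\},$$
where the maximum is over $a\ne a'$ and the metrics in the criterion. A classifier is *feasible* if $\Psi\le0$. When the denominators are bounded below, $\Psi\le\varepsilon$ means $F\le\tau+O(\varepsilon)$.

For a loss $\ell(\hat y,y)\in[0,1]$, put $u=-\ell'$. The risk $R(f)=\sum_a\ell(T_a)$ equals a constant minus the *gain* $\sum_a\langle u,z_a\rangle$. We assume that $u$ has entries of both signs, so that neither decision is always better. For $m=2$, the *loss with cost* $c\in(0,1)$ charges $c$ for a false positive and $1-c$ for a false negative. Then $u=(-c,1-c)$, and $c=1/2$ corresponds to accuracy.

**Definition 3.2 (Communication cost of global fairness).** Let $R^*$ be the least risk of a feasible classifier. We denote by $\mathrm{CC}(K,\varepsilon)$ the least cost, for worst-case weights, of a protocol with the following guarantee. On every input that admits a feasible classifier, with probability at least $0.9$ its output satisfies
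$$R(f)\le R^*+\varepsilon\quad\text{and}\quad\Psi(T(f))\le\varepsilon.$$

Constants may depend on $m$, $G$, $\tau$, the loss and the criterion, and $\varepsilon$ is below a small constant. We write
$$\Lambda=\log(1/\varepsilon),\qquad\gamma=\frac{2(m-1)}{m+2},\qquad \mathsf B=K(\varepsilon\sqrt K)^{-\gamma}=K^{\frac3{m+2}}\,\varepsilon^{-\frac{2(m-1)}{m+2}}.$$
A tilde hides powers of $\Lambda$.

**Table 1.** Common criteria and their cost at $\tau=0$. In the first five rows $m=G=2$.

| Criterion | $\alpha$ | $\beta$ | Total bits |
|---|---|---|---|
| Statistical parity | $\hat y$ | $1$ | $\tilde O(K)$ |
| Equal opportunity | $\hat yy$ | $y$ | $\tilde O(K)$ |
| Equalized odds | $\hat yy;\ \hat y(1-y)$ | $y;\ 1-y$ | $\tilde O(K)$ |
| Calibration | $\hat yy$ | $\hat y$ | $\tilde\Theta(K^{3/4}\varepsilon^{-1/2})$ |
| Sufficiency | $\hat yy;\ (1-\hat y)y$ | $\hat y;\ 1-\hat y$ | $\tilde\Theta(K^{3/4}\varepsilon^{-1/2})$ |
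| Multi-class calibration, $G\ge m$ | $\hat y\mathbb 1_{y=j}$ for each $j$ | $\hat y$ | $\tilde\Theta(\mathsf B)$ |

We ask two questions.

1. How much communication is enough to match centralized fair training?
2. For which metrics can a few summary statistics do the job?

Section 4 answers the first. Section 5 shows that this answer is optimal and settles the second. Proofs are in the appendices.

## 4 Globally fair training

Let $Z\subset[0,1]^{2mG}$ be the set of achievable tables. It is convex and compact. For a direction $\theta=(\theta_a^\pi,\theta_a)_a$, its support function is $H=\sum_kw_kH_k$, where
$$H_k(\theta)=\mathbb E_k\big[\langle\theta^\pi_A,\eta_k\rangle+\langle\theta_A,\eta_k\rangle_+\big].\tag{1}$$
The maximum of $\langle\theta,T\rangle$ over $Z$ is attained by the *threshold rule* $\mathbb 1\{\langle\theta_a,\eta_k(x,a)\rangle>0\}$.

Since $H$ is an average over clients, each client need only describe $H_k$ to accuracy $\varepsilon\sqrt K$. The remaining error can be estimated from progressively smaller samples of clients.

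> **Algorithm 1.** Federated learning of the fairness–accuracy optimum
>
> 1. Set $\delta_l=2^{-l}\varepsilon\sqrt K$ and $J=\lceil\frac12\log_2K\rceil$. Let $H_{k,l}$ be a short description of $H_k$ with error $\delta_l$ (Lemma B.1).
> 2. Every client sends $H_{k,0}$. For $l=1,\dots,J$, draw $N_l=\lceil CJ\Lambda\delta_l^2/\varepsilon^2\rceil$ clients independently with probabilities $w_k$. Each sends $H_{k,l}$ and $H_{k,l-1}$.
> 3. The server adds the sample means of $H_{k,l}-H_{k,l-1}$ to $\sum_kw_kH_{k,0}$. From the result $\hat H$ it builds an outer approximation $\hat Z$ of $Z$.
> 4. The server picks $\hat T\in\hat Z$ of least risk subject to $\Psi(\hat T)\le0$.
> 5. By querying threshold rules, it finds a mixture of them whose table is close to $\hat T$ (Lemma B.2).

**Theorem 4.1 (Every criterion).** For every criterion, loss and tolerance, and $2\le K\le\varepsilon^{-2}$,
$$\mathrm{CC}(K,\varepsilon)=O(\mathsf B\Lambda^3).$$
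The protocol uses $O(\Lambda)$ rounds. After the first, each round takes $O(\Lambda)$ bits per client, apart from the final broadcast of the mixture.

Having each client describe its data to accuracy $\varepsilon$ costs $\tilde O(K\varepsilon^{-\gamma})$ bits, and uploading a raw sample of scores costs $\tilde O(\varepsilon^{-2})$. Theorem 4.1 improves on both. For proper criteria the feasible tables form a convex set, and the first round can be replaced by the exchange of base rates.

**Theorem 4.2 (Proper criteria).** For every proper criterion, loss and tolerance, $\mathrm{CC}(K,\varepsilon)=O(K\Lambda^3)$.

Theorem 4.2 follows from a standard cutting-plane argument. We include it as the easy side of the dichotomy.

## 5 Beyond proper metrics

Call a problem *maximally hard* if
$$\mathrm{CC}(K,\varepsilon)=\Omega(\mathsf B/\Lambda^2)\qquad\text{for all }2\le K\le\varepsilon^{-2}\Lambda^{-14},$$
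and this bound holds even under the following simplifications:

- the weights are equal;
- all clients share one public score;
- all clients have the same law of $(A,Y)$;
- messages from the server are free.

By Theorem 4.1, a maximally hard problem has $\mathrm{CC}=\tilde\Theta(\mathsf B)$ in this range of $K$. For $m=2$ this is $\tilde\Theta(K^{3/4}\varepsilon^{-1/2})$.

**Theorem 5.1 (Dichotomy).** Let $m=G=2$, and consider a nontrivial group-based metric.

1. If it is proper, then $\mathrm{CC}(K,\varepsilon)=\tilde O(K)$ for every cost and tolerance.
2. If it is not proper, let $c$ be any cost for which $u$ is not parallel to $\beta'$. This excludes at most one $c$. Then there is $\tau_0>0$ such that the problem is maximally hard for every fixed $\tau\in(0,\tau_0)$.

In particular, a nontrivial metric can be handled with polylogarithmically many bits per client at all costs and tolerances if and only if it is proper. No cost is excluded for parity of precision, of negative predictive value, or of the $F_1$ score.

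**Theorem 5.2 (Calibration and sufficiency).** Let $m=G=2$ and $c\in(0,1)$. Calibration is maximally hard for every fixed $\tau\in[0,1-c)$, and needs no communication for $\tau\ge1-c$. Sufficiency is maximally hard for $\tau=0$.

**Theorem 5.3 (Many classes and groups).** Let $G\ge m\ge2$ and $\tau=0$. For every loss, multi-class calibration is maximally hard. Hence
$$\mathrm{CC}(K,\varepsilon)=\tilde\Theta\big(K^{3/(m+2)}\varepsilon^{-2(m-1)/(m+2)}\big).$$

**Remark 5.4 (Finite samples).** Suppose the score is public, the weights are equal, and each client sees only $n\ge C\Lambda^{14}$ independent records. Take $\varepsilon$ to be a large constant multiple of the pooled sampling error $(nK)^{-1/2}$. The lower bounds still apply, because a client that knows $\mathcal D_k$ can draw its own sample. The upper bounds also apply. They use only the base rates, $H$, and the tables of threshold rules, all up to error $O(\varepsilon)$, which uniform convergence over halfspaces provides. So proper metrics need polylogarithmically many bits per client, binary calibration needs $\tilde\Theta(n^{1/4})$, and multi-class calibration needs $\tilde\Theta(n^{1-3/(m+2)})$.

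The three theorems come from one geometric condition. Let $\Phi(z_0)$ be the best total gain when group 0 has the table $(\pi_0,z_0)$ and the other groups adapt to it. For a proper criterion $\Phi$ is concave. For an improper one, a sublevel set of $\Phi$ can be strictly convex near a point.

In that case we shape the data of group 0 so that its achievable set touches a level surface of $\Phi$ along a whole patch. All classifiers on the patch are then tied for optimality. Small differences between clients break the tie, and finding the winner requires examining the entire patch.

To make this precise, say that $n\in\mathbb R^m$ *splits* a pair $(\pi,z)$ if $\langle n,z\rangle>0>\langle n,\pi-z\rangle$. Call the pair *good* if $0<z<\pi$ coordinatewise and $u$ splits it. Put $s=m-1$ and $\Omega=[-\sqrt3,\sqrt3]^{s-1}$, which is a single point when $s=1$.

**Definition 5.5 (Curved configuration).** A *curved configuration* consists of:

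- good pairs $(\pi_a,z_a^*)$, one for each group, of any total mass;
- a function $\Phi$, real-analytic near $z_0^*$, whose gradient $n_0=\nabla\Phi(z_0^*)$ splits $(\pi_0,z_0^*)$;
- vectors $n_a$ for $a\ge1$, each of which is zero or splits $(\pi_a,z_a^*)$.

With the $\pi_a$ fixed and the $z_a$ near $z_a^*$, the following must hold.

**(C1)** If $\langle n_a,z_a-z_a^*\rangle\le0$ for all $a\ge1$, then $\sum_a\langle u,z_a\rangle\le\Phi(z_0)+C\Psi_+$.

**(C2)** For $a\ge1$ there are continuous maps $\zeta_a$ into $z_a^*+n_a^\perp$, with $\zeta_a(z_0^*)=z_a^*$, such that setting $z_a=\zeta_a(z_0)$ gives $\Psi\le0$ and $\sum_a\langle u,z_a\rangle=\Phi(z_0)$.

**(C3)** The hyperplane $n_0^\perp$ has a basis $v_0,\dots,v_{s-1}$, orthonormal for the form $\nabla^2\Phi(z_0^*)$, such that $v_0+\sum_{i\ge1}\omega_iv_i>0$ coordinatewise for all $\omega\in\Omega$.

**Theorem 5.6 (Curvature implies hardness).** A problem that has a curved configuration is maximally hard.

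Appendix A constructs the configurations for Theorems 5.1–5.3. Appendix C proves Theorem 5.6.

## 6 Past works

The relation between local and global fairness is studied in [2, 7, 8]. Federated post-processing methods that target the optimal fair classifier appear in [9, 10, 11], and under differential privacy in [12]. They treat constraints that are linear in the classifier. Cormode and Markov [13] evaluate and calibrate binary scores from federated histograms. We know of no earlier communication lower bound that separates fairness metrics.

In the centralized setting, Celis et al. [14] reduce linear-fractional constraints to a grid of linear ones. Optimal classifiers under predictive parity and sufficiency are described in [15, 16, 17], and the algorithm of [15] also searches a grid. Our lower bounds show that a polynomial cost of this kind is unavoidable when the data are distributed.

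Several of our tools come from other areas. The exponent $\gamma$ is that of approximating zonoids by zonotopes [18, 19, 5]. Li, Lin and Woodruff [20] showed that it governs the size of a single sketch that must answer all support-function queries. That result does not constrain an interactive protocol that seeks only one optimum, as Theorem 4.2 shows.

Algorithm 1 combines zonotope approximation with multilevel Monte Carlo [6]. Huang and Yi [21] obtained a related saving in $K$ for distributed $\varepsilon$-approximations. Cutting planes were used for communication in [22] and over confusion matrices in [23].

In the lower bound, plane-wave decompositions are classical [24]. Ridge functions with vanishing moments were used for entropy bounds by Siegel and Xu [25]. The communication problem we reduce from is essentially the hide-and-seek problem of Shamir [26] and Braverman et al. [27]. What is new is the curvature condition, the construction of data that are tied for optimality on a full patch, and the resulting classification of metrics.

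## 7 Conclusion

Among nontrivial group-based metrics with binary outcomes and two groups, the proper ones are exactly those for which summary statistics always reach the centralized optimum. Independence and separation cost polylogarithmically many bits per client, while sufficiency costs polynomially many. With many outcomes and groups, the exponents for calibration approach those of pooling a raw sample.

**Limitations.** The bounds are worst-case, tight only up to logarithmic factors, and treat $m$ and $G$ as constants. The upper bounds do not count the cost of learning a shared score, and the benchmark ranges over all randomized group-aware classifiers. The decision is binary throughout. We do not classify every improper metric at $\tau=0$ or at its exceptional cost, and we do not determine the exponent for calibration when $G<m$.

## A Fairness metrics

We derive Theorems 5.1–5.3 from Theorems 4.2 and 5.6.

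When $m=2$, the vector $n_0$ has entries of opposite signs, so the line $n_0^\perp$ contains a positive vector. Condition (C3) then says only that $\Phi$ has a positive second derivative at $z_0^*$ along $n_0^\perp$.

### A.1 A single metric

Let $m=G=2$ and $M_a(z)=\alpha(\pi_a,z)/\beta(\pi_a,z)$. Take two good pairs and write
$$p_a=M_a(z_a^*),\qquad b_a=\beta(\pi_a,z_a^*)>0,\qquad g_a=\alpha'-p_a\beta',$$
so that $\nabla M_a(z_a^*)=g_a/b_a$.

**Lemma A.1.** Suppose $p_0=p_1+\tau$, and each $g_a$ is linearly independent of $u$. Write $\beta'=\lambda_ag_a+\mu_au$. If $\lambda_0>\lambda_1$, or if $\lambda_0=\lambda_1$ and $\mu_0,\mu_1>0$, then there is a curved configuration.

*Proof.* For small $\kappa>0$, the vectors $n_0=u-\kappa g_0/b_0$ and $n_1=u+\kappa g_1/b_1$ split their pairs.

The functions $M_1$ and $\langle n_1,\cdot\rangle$ are analytic coordinates near $z_1^*$. In these coordinates $\langle u,z_1\rangle$ has partial derivatives $(-\kappa,1)$ at $z_1^*$. Let $\zeta(p)$ be the point of $z_1^*+n_1^\perp$ with $M_1=p$, and set
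$$V(p)=\langle u,\zeta(p)\rangle,\qquad\Phi(z_0)=\langle u,z_0\rangle+V(M_0(z_0)-\tau).$$
Since $V'(p_1)=-\kappa$, we have $\nabla\Phi(z_0^*)=n_0$. Condition (C2) holds with $\zeta_1(z_0)=\zeta(M_0(z_0)-\tau)$.

If $\langle n_1,z_1-z_1^*\rangle\le0$, monotonicity in the second coordinate gives $\langle u,z_1\rangle\le V(M_1(z_1))$. Also $M_1(z_1)\ge M_0(z_0)-\tau-C\Psi_+$, and $V$ is decreasing and Lipschitz near $p_1$. This proves (C1).

For (C3), choose $d_a\in n_a^\perp$ with $\langle g_a,d_a\rangle=b_a$. Then $\langle u,d_0\rangle=\kappa$ and $\langle u,d_1\rangle=-\kappa$. With $e_a=\langle\beta',d_a\rangle/b_a$,
$$M_a(z_a^*+td_a)-p_a=\frac t{1+e_at}.$$
Parametrize the line $z_0^*+n_0^\perp$ by $x=M_0-p_0$. Along it,
$$\Phi-\Phi(z_0^*)=\frac{\kappa x}{1-e_0x}-\frac{\kappa x}{1-e_1x}=\kappa(e_0-e_1)x^2+O(x^3).$$
Finally, $e_0-e_1=\lambda_0-\lambda_1+\kappa(\mu_0/b_0+\mu_1/b_1)$, which is positive for small $\kappa$. ∎

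**Proof of Theorem 5.1.** Part 1 is Theorem 4.2. In part 2, $\beta'$ and $u$ form a basis of $\mathbb R^2$. So there is a unique $p_\infty$ for which $\alpha'-p_\infty\beta'$ is a multiple of $u$. If $p_a\ne p_\infty$, then $g_a$ is independent of $u$ and $\lambda_a=1/(p_\infty-p_a)$.

The good pairs form a nonempty open convex set. By nontriviality, $\alpha/\beta$ is not constant on it. Its range therefore contains an open interval that avoids $p_\infty$. Let $\tau_0$ be the length of this interval. For $0<\tau<\tau_0$, choose good pairs with values $p_0=p_1+\tau$ in the interval. The function $1/(p_\infty-p)$ is strictly increasing there, so $\lambda_0>\lambda_1$ and Lemma A.1 applies. ∎

### A.2 Calibration and sufficiency

**Proof of Theorem 5.2.** For calibration, $u=\alpha'-c\beta'$, and the values of $\alpha/\beta$ on good pairs fill $(c,1)$. From $g_a=u-(p_a-c)\beta'$ we get
$$\lambda_a=-\frac1{p_a-c},\qquad\mu_a=\frac1{p_a-c}>0.$$
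Thus Lemma A.1 applies for every $\tau\in[0,1-c)$.

For $\tau\ge1-c$, each client uses the unconstrained optimal rule, which accepts when the probability of $Y=1$ exceeds $c$. Every group's precision then lies in $[c,1]$ or has a zero denominator, so this rule is feasible.

For sufficiency, give both groups mass one, with $\mathbb P(Y=1\mid A=0)=c+\kappa$ and $\mathbb P(Y=1\mid A=1)=c$. Use the linear coordinates $w=z_{0,0}+z_{0,1}$ and $x=z_{0,1}-(c+\kappa)w$. In group 0, the probabilities of $Y=1$ given $\hat Y=1$ and given $\hat Y=0$ are
$$p=c+\kappa+\frac xw,\qquad q=c+\kappa-\frac x{1-w}.$$
Group 1 has the same two values exactly when
$$z_1=\zeta_1(z_0):=\Big(w-\frac{\kappa w(1-w)}x\Big)(1-p,\,p).$$
The total gain is then
$$\Phi=2x+3\kappa w-\kappa-\kappa^2\,\frac{w(1-w)}x.$$

Define $z_0^*$ by $w=1/2$ and $x=\min(c,1-c)/4$, and put $z_1^*=\zeta_1(z_0^*)$ and $n_1=0$. For small $\kappa>0$ both pairs are good, and $n_0=2u+O(\kappa)$ splits the first.

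Condition (C2) holds by construction. Locally, $z_1$ is a Lipschitz function of its two conditional probabilities. Hence $|z_1-\zeta_1(z_0)|\le C\Psi$, which gives (C1). The line $n_0^\perp$ has direction $(1,O(\kappa))$ in the coordinates $(w,x)$. The second derivative of $\Phi$ along it is $\kappa^2(2/x+O(\kappa))>0$, which gives (C3). ∎

### A.3 Multi-class calibration

**Proof of Theorem 5.3.** Since $u$ has entries of both signs, a good pair $(\pi,z^*)$ exists. Scale it so that $\langle u,z^*\rangle=1$, and use it for all groups.

The hyperplane $u^\perp$ contains a positive vector $\bar v_0$. Extend it by short vectors to a basis $\bar v_0,\dots,\bar v_{s-1}$ of $u^\perp$, so that $\bar v_0+\sum_{i\ge1}\omega_i\bar v_i>0$ on $\Omega$.

Choose vectors $l_1,\dots,l_s$ orthogonal to $z^*$ for which this basis is orthonormal under the form
$$Q(v)=\sum_a\langle l_a,v\rangle^2+\Big(\sum_a\langle l_a,v\rangle\Big)^2.$$
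This is possible because $z^*\notin u^\perp$, so we may prescribe the matrix $(\langle l_a,\bar v_i\rangle)$ to be $(I+\mathbf 1\mathbf 1^\top)^{-1/2}$. Put $l_a=0$ for $s<a<G$. For $a\ge1$ define
$$n_a=u+\kappa l_a,\qquad\zeta_a(z)=\frac z{\langle n_a,z\rangle},\qquad\Phi(z)=\langle u,z\rangle\Big(1+\sum_{a\ge1}\frac1{\langle n_a,z\rangle}\Big).$$

Parallel vectors $z_a$ have $\Psi=0$, and $\langle n_a,\zeta_a(z)\rangle=1=\langle n_a,z^*\rangle$. So (C2) holds.

In general $z_a=t_az_0+O(\Psi)$, where $t_a=\langle\mathbf 1,z_a\rangle/\langle\mathbf 1,z_0\rangle$. The inequality $\langle n_a,z_a\rangle\le1$ forces $t_a\le1/\langle n_a,z_0\rangle+O(\Psi)$. This gives (C1).

To check (C3), put $U=\langle u,v\rangle$ and $L_a=\kappa\langle l_a,v\rangle$. Then
$$\Phi(z^*+v)-\Phi(z^*)=U-\sum_aL_a+U\sum_aL_a+\sum_aL_a^2+O(|v|^3).$$
Thus $n_0=u-\kappa\sum_al_a$, and for small $\kappa$ all the $n_a$ split the pair. On $n_0^\perp$ we have $U=\sum_aL_a$, so the Hessian there is $2\kappa^2Q$.

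The vectors $\bar v_i-\langle n_0,\bar v_i\rangle z^*$ lie in $n_0^\perp$, are still $Q$-orthonormal, and differ from $\bar v_i$ by $O(\kappa)$. For small $\kappa$ they keep the positivity property. Dividing them by $\sqrt2\kappa$ gives (C3). ∎

## B Missing proofs in Section 4

Let $d=2mG$. The formulas for $R$ and $\Psi$ define Lipschitz functions on $[0,1]^d$. It is enough to achieve error $O(\varepsilon)$ and then rescale $\varepsilon$.

We use Theorem 1 of [5]: for every probability measure $\mu$ on the sphere $S^s$ and every $N$, there is a probability measure $\mu'$ on at most $N$ points such that
$$\sup_{|\theta|=1}\Big|\int|\langle\theta,x\rangle|\,d(\mu-\mu')(x)\Big|\le C_sN^{-\frac12-\frac3{2s}}.$$

**Lemma B.1.** For $\varepsilon/2\le\delta\le1$, client $k$ can describe, in $O(\delta^{-\gamma}\Lambda)$ bits, a function within $\delta$ of $H_k$ on the unit ball.

*Proof.* Substitute $t_+=(t+|t|)/2$ in (1). The linear part is determined by the client's $mG$ base rates.

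For each group $a$, push the measure $|\eta_k|\mathbb 1_{A=a}\,d\mathcal D_k$ forward by $\eta_k/|\eta_k|$. The result has mass at most one. Apply the cited theorem to its normalization, with $N=O(\delta^{-2s/(s+3)})=O(\delta^{-\gamma})$. Finally, round all coordinates and weights to $O(\Lambda)$ bits. ∎

**Lemma B.2.** Let $S\subset[0,1]^d$ be a nonempty compact convex set known to the server. Using $O(\Lambda)$ rounds of $O(\Lambda)$ bits per client, the server either correctly concludes that $S\cap Z=\emptyset$, or finds a mixture $f$ of $O(\Lambda)$ threshold rules with $\operatorname{dist}(T(f),S)\le10\varepsilon$.

*Proof.* Let $\Theta_0$ be the unit ball. In round $t$, the server broadcasts a rounding of the centroid $\theta_t$ of $\Theta_{t-1}$. The clients return rounded tables of the corresponding threshold rule. With $O(\Lambda)$ bits of precision, their weighted average $T_t\in[0,1]^d$ is within $\varepsilon$ of the rule's true table, and $\langle\theta_t,T_t\rangle\ge H(\theta_t)-\varepsilon$.

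If the convex hull of $T_1,\dots,T_t$ comes within $8\varepsilon$ of $S$, the server outputs the corresponding mixture with rounded weights. Otherwise it sets
$$\Theta_t=\{\theta\in\Theta_{t-1}:\langle\theta,T-T_t\rangle\ge2\varepsilon\text{ for all }T\in S\}.$$
By separation, some unit vector $\theta$ has $\langle\theta,T-T_i\rangle\ge8\varepsilon$ for all $T\in S$ and $i\le t$. So the convex set $\Theta_t$ contains the ball of radius $\varepsilon/\sqrt d$ about $\theta/2$.

If $S\cap Z$ contains a point $T$, then $\langle\theta_t,T-T_t\rangle\le\varepsilon$, so $\theta_t\notin\Theta_t$. Grünbaum's inequality [30] says that a halfspace bounded by a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. Hence $\operatorname{vol}\Theta_t\le(1-1/e)\operatorname{vol}\Theta_{t-1}$. This can continue for only $O(\Lambda)$ rounds. If no mixture has been found by then, $S\cap Z=\emptyset$. ∎

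**Proof of Theorem 4.1.** The expectation of $\hat H$ telescopes to $\sum_kw_kH_{k,J}$, which is within $\delta_J\le\varepsilon$ of $H$.

Fix a unit vector $\theta$. Each sampled term at level $l$ contributes at most $3\delta_l/N_l$ in absolute value to $\hat H(\theta)$. The terms are independent, and
$$\sum_l\frac{9\delta_l^2}{N_l}\le\frac{9\varepsilon^2}{C\Lambda}.$$
By Hoeffding's inequality, $|\hat H(\theta)-H(\theta)|\le2\varepsilon$ except with probability $2e^{-C\Lambda/18}$. For large $C$, with probability $0.95$ this holds on all of an $\varepsilon$-net $\mathcal N$ of the unit sphere with at most $(3/\varepsilon)^d$ points.

Define
$$\hat Z=\{T\in[0,1]^d:\langle\theta,T\rangle\le\hat H(\theta)+2\varepsilon\text{ for all }\theta\in\mathcal N\}.$$
Then $Z\subset\hat Z$. Also, every $T\in\hat Z$ satisfies $\langle\theta,T\rangle\le H(\theta)+C'\varepsilon$ for all unit $\theta$, and so lies within $C'\varepsilon$ of $Z$.

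The table chosen in step 4 therefore has $R(\hat T)\le R^*$ and $\Psi(\hat T)\le0$. The set $S=\{T\in[0,1]^d:|T-\hat T|\le C'\varepsilon\}$ meets $Z$. Lemma B.2 gives $f$ with $|T(f)-\hat T|=O(\varepsilon)$, as required.

Since $\gamma<2$, the first round costs
$$O\Big(K\delta_0^{-\gamma}\Lambda+\sum_{l=1}^JN_l\delta_l^{-\gamma}\Lambda\Big)=O\big(\mathsf B\Lambda+\Lambda^3\delta_0^{2-\gamma}\varepsilon^{-2}\big)=O(\mathsf B\Lambda^3).$$
The remaining communication is $O(K\Lambda^2)$, and $K\le\mathsf B$. ∎

**Proof of Theorem 4.2.** The denominators depend only on the $\pi_a$, so one round gives them all to accuracy $\varepsilon$. Substitute these estimates into $\Psi$. This gives a convex Lipschitz function $\hat\Psi$ with $|\hat\Psi-\Psi|\le C\varepsilon$ on $Z$. Put
$$S_v=\{T\in[0,1]^d:R(T)\le v,\ \hat\Psi(T)\le C\varepsilon\}.$$
This set meets $Z$ whenever $v\ge R^*$. A classifier returned by Lemma B.2 for $S_v$ has risk at most $v+O(\varepsilon)$ and violation $O(\varepsilon)$.

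Bisect on $v\in[-1,1]$, keeping a lower endpoint below $R^*$ and an upper endpoint at which a classifier was returned. After $O(\Lambda)$ calls the endpoints are within $\varepsilon$ of each other. Each call costs $O(K\Lambda^2)$ bits. ∎

## C Missing proofs in Section 5

It remains to prove Theorem 5.6. Fix a curved configuration and put $\Phi^*=\Phi(z_0^*)$. By (C2), $\Phi^*=\sum_a\langle u,z_a^*\rangle$.

We describe a group by a finite measure $\mu$ on the open positive orthant of $\mathbb R^m$. The predictor $X$ is a point $\eta$ of the orthant, and the event $\{X\in d\eta,\,Y=y\}$ has mass $\eta_y\,\mu(d\eta)$. The score is then the public function $X/\langle\mathbf 1,X\rangle$.

The group has $\pi=\int\eta\,d\mu$. Its achievable vectors $z$ form the set
$$Z(\mu)=\Big\{\int f\eta\,d\mu:0\le f\le1\Big\},$$
whose support function is $\int\langle\theta,\eta\rangle_+d\mu$. By (1), equally weighted clients with measures $\mu_k$ can achieve exactly $Z(\frac1K\sum_k\mu_k)$, even with client-specific classifiers.

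Every client will have the base rates $\pi_a$ of the configuration. Dividing by the constant total mass changes $\varepsilon$ only by a constant factor, so we omit this normalization.

### C.1 An instance with a patch of optimal classifiers

Choose $e$ with $\langle n_0,e\rangle=1$. Use coordinates $(x,x_s)\in\mathbb R^s\times\mathbb R$ for the vector $\sum_{i<s}x_iv_i+x_se$.

By (C3) and the implicit function theorem, the level set $\Phi(z_0^*+\cdot)=\Phi^*$ is locally the graph $x_s=-q(x)$, where $q$ is analytic and $q(x)=|x|^2/2+O(|x|^3)$. Since $\partial\Phi/\partial x_s$ is close to one, near the origin
$$\Phi(z_0^*+(x,x_s))-\Phi^*=\lambda\,(x_s+q(x))\quad\text{for some }\lambda\in[1/2,2].\tag{2}$$

Let $q^*(\theta)=\max_x(\theta\cdot x-q(x))$, the maximum being over a small fixed ball on which $q$ is strongly convex. By the inverse function theorem, $q^*$ is analytic near $0$, with $q^*(\theta)=|\theta|^2/2+O(|\theta|^3)$.

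Let $d\omega$ be the uniform probability measure on $\Omega$, and put $\bar\omega=(1,\omega)\in\mathbb R^s$. Then $|\bar\omega|\le2s$ and $\int(\theta\cdot\bar\omega)^2d\omega=|\theta|^2$.

**Lemma C.1 (Plane waves).** There are $r_0>0$ and functions $g_\omega$ on $[-r_0,r_0]$, with $g_\omega(0)=g_\omega'(0)=0$ and $1/2\le g_\omega''\le2$, such that
$$q^*(\theta)=\int g_\omega(\theta\cdot\bar\omega)\,d\omega\qquad\text{for }|\theta|\le r_0/(2s).$$

*Proof.* Write $q^*=|\theta|^2/2+\sum_{j\ge3}P_j$, with $P_j$ homogeneous of degree $j$. By analyticity, the coefficients of $P_j$ are at most $C^j$ in absolute value.

Define a linear functional $\mathcal L$ on polynomials in $\omega$ of degree at most $j$ by the identity $\mathcal L[(\theta\cdot\bar\omega)^j]=P_j(\theta)$. Explicitly, $\mathcal L(\omega^i)$ is a coefficient of $P_j$ divided by a multinomial coefficient. So $|\mathcal L(\omega^i)|\le C^j$.

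The normalized product Legendre polynomials $L_i$, $|i|\le j$, are an orthonormal basis of this space in $L^2(d\omega)$. Their number, their sup norms and the sums of their absolute coefficients are all at most exponential in $j$. Hence $\varrho_j=\sum_i\mathcal L(L_i)L_i$ satisfies
$$\|\varrho_j\|_\infty\le(C')^j,\qquad\int\varrho_j(\omega)(\theta\cdot\bar\omega)^j\,d\omega=P_j(\theta).$$
Take $g_\omega(t)=t^2/2+\sum_{j\ge3}\varrho_j(\omega)t^j$, and take $r_0$ small. ∎

We now fix a small constant $r'$, and then a much smaller constant $r$. Neither depends on $K$ or $\varepsilon$.

*Groups $a\ge1$.* The vector $n_a$ is zero or has entries of both signs, so $n_a^\perp$ has a basis $\mathcal V_a$ of positive vectors. Place unit atoms at $r'v$ for each $v\in\mathcal V_a$, and at
$$\eta_a^+=z_a^*-\frac{r'}2\sum_{v\in\mathcal V_a}v,\qquad\eta_a^-=\pi_a-z_a^*-\frac{r'}2\sum_{v\in\mathcal V_a}v.$$
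Put $W_a=\sum_{v\in\mathcal V_a}[-r'/2,r'/2]\,v$. This is a neighborhood of $0$ in $n_a^\perp$.

*Group 0.* On $\Omega\times[-r,r]$, let $\eta(\omega,t)$ be the vector with coordinates $(\bar\omega,-t)$. It is positive by (C3) when $r$ is small. Let $p(\omega,t)=g_\omega''(t)$, and let $\mu_p$ be the image of $p\,d\omega\,dt$ under $\eta$. The group consists of $\mu_p$ and unit atoms at
$$\eta_0^+=z_0^*-\int_{t<0}\eta p,\qquad\eta_0^-=\pi_0-z_0^*-\int_{t>0}\eta p.$$
Put $W_0=Z(\mu_p)-\int_{t<0}\eta p$. Its points have norm $O(r)$.

All atoms are positive, and group $a$ has base rate $\pi_a$. Its achievable vectors are exactly
$$z_a=z_a^*+w_a-t_a^+\eta_a^++t_a^-\eta_a^-,\qquad w_a\in W_a,\quad t_a^\pm\in[0,1].\tag{3}$$

**Lemma C.2.** For $|\theta|\le r/(2s)$, we have $\max_{W_0}(\theta\cdot x+x_s)=q^*(\theta)$. Moreover, $\Phi(z_0^*+w)\le\Phi^*$ for all $w\in W_0$.

*Proof.* The maximum equals
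$$\int\!\!\int_{-r}^r\big[(\theta\cdot\bar\omega-t)_+-(\theta\cdot\bar\omega-t)\mathbb 1_{t<0}\big]\,g_\omega''(t)\,dt\,d\omega.$$
The bracket is $|\theta\cdot\bar\omega-t|$ for $t$ between $0$ and $\theta\cdot\bar\omega$, and zero otherwise. By Taylor's formula, the inner integral equals $g_\omega(\theta\cdot\bar\omega)$ if $|\theta\cdot\bar\omega|\le r$. It is at most $g_\omega(\theta\cdot\bar\omega)$ if $|\theta\cdot\bar\omega|\le r_0$. Lemma C.1 gives the first claim, and also shows that the maximum is at most $q^*(\theta)$ for $|\theta|\le r_0/(2s)$.

For $(x,x_s)\in W_0$, take $\theta=\nabla q(x)$, which has norm $O(r)$. Then $\theta\cdot x+x_s\le q^*(\theta)=\theta\cdot x-q(x)$. So $x_s+q(x)\le0$, and (2) gives the second claim. ∎

### C.2 Breaking the tie

Let $\psi$ be smooth and supported in $[-1,1]$, with $\varphi=\psi^{(s+1)}$ satisfying $\varphi(0)=1$. Let $\chi$ be smooth and supported in the interior of $\Omega$, with $\int\chi\,d\omega=1$. Define
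$$\Gamma(\theta)=\int\chi(\omega)\varphi(\theta\cdot\bar\omega)\,d\omega,\qquad\theta=(\theta_0,\dots,\theta_{s-1}).$$
For $s=1$ this means $\chi=1$ and $\Gamma=\varphi$.

We have $\Gamma(0)=1$ and $|\Gamma(\theta)|\le C(1+|\theta|)^{-s-1}$. Indeed, $\Gamma$ vanishes if $|\theta_0|>1+2\sum_{i\ge1}|\theta_i|$. Otherwise, for large $|\theta|$, some $|\theta_i|$ with $i\ge1$ is comparable to $|\theta|$, and we integrate by parts $s+1$ times in $\omega_i$. So we can fix a constant $\Delta>2$ with
$$\sum_{i\in\mathbb Z^s\setminus\{0\}}|\Gamma(\Delta i)|\le\frac12,\qquad\sup_\theta\sum_{i\in\mathbb Z^s}|\Gamma(\theta-\Delta i)|\le C.\tag{4}$$

For a small bandwidth $h\le r/2$, let $\theta^1,\dots,\theta^N$ be the points of $\Delta h\mathbb Z^s$ with norm at most $r/(4s)$. Thus $N\asymp h^{-s}$. For $\delta>0$ and $\xi\in[-1,1]^N$, define
$$\nu_j(\omega,t)=\chi(\omega)\,h^{-2}\varphi''\Big(\frac{t-\theta^j\cdot\bar\omega}h\Big),\qquad p_\xi=p+\delta\sum_j\xi_j\nu_j.$$
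Each $\nu_j$ is supported in $|t|\le r$ and integrates every affine function of $t$ to zero.

When $p_\xi\ge0$, *instance $\xi$* is obtained by replacing $\mu_p$ with $\mu_{p_\xi}$ and keeping all the atoms. Base rates and masses do not change. Formula (3) holds with $W_0$ replaced by $W_0^\xi=Z(\mu_{p_\xi})-\int_{t<0}\eta p$, whose points still have norm $O(r)$.

Two integrations by parts in $t$ show that, in the direction $(\theta,\vartheta)$, the support function of $W_0^\xi$ minus that of $W_0$ equals
$$\delta\sum_j\xi_j\iint(\theta\cdot\bar\omega-\vartheta t)_+\,\nu_j\,dt\,d\omega=\delta|\vartheta|\sum_j\xi_j\,\Gamma\Big(\frac{\theta/\vartheta-\theta^j}h\Big).\tag{5}$$
The difference is zero when $\vartheta=0$.

**Lemma C.3 (Value of an instance).** There is a constant $C_1$, independent of $h,\delta,\xi,\varepsilon$, such that whenever $p_\xi\ge0$:

1. Instance $\xi$ has a feasible classifier. Every classifier with $\Psi\le\varepsilon$ has gain at most $\Phi^*+C_1(\delta\|\xi\|_\infty+\varepsilon)$.
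2. If $\xi_j=\|\xi\|_\infty$ for some $j$, then some feasible classifier has gain at least $\Phi^*+\delta\|\xi\|_\infty/4$.

*Proof.* Let $w\in W_0^\xi$. Since $r$ is small relative to $r'$, continuity gives $\zeta_a(z_0^*+w)\in z_a^*+W_a$ for all $a\ge1$. By (C2) and (3), there is a feasible classifier with gain $\Phi(z_0^*+w)$.

For the upper bound, we may assume that the gain is at least $\Phi^*$. We have $\eta_a^+=z_a^*+O(r')$ and $\eta_a^-=\pi_a-z_a^*+O(r')$. So $\langle u,\eta_a^+\rangle$ and $-\langle u,\eta_a^-\rangle$ exceed a positive constant independent of $r$ and $r'$. The same holds with $u$ replaced by a nonzero $n_a$.

By (3), the gain is
$$\Phi^*+O(r')-\sum_a\big(t_a^+|\langle u,\eta_a^+\rangle|+t_a^-|\langle u,\eta_a^-\rangle|\big).$$
Hence all $t_a^\pm$ are $O(r')$, and each $z_a$ is within $O(r')$ of $z_a^*$. Formula (3) also gives $\langle n_a,z_a-z_a^*\rangle\le0$ for $a\ge1$. For small $r'$, (C1) applies and bounds the gain by $\Phi(z_0)+C\varepsilon$.

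In this neighborhood $\nabla\Phi$ is close to $n_0$, so $\Phi(z_0)\le\Phi(z_0^*+w_0)$. By (4) and (5), the sets $W_0^\xi$ and $W_0$ are within Hausdorff distance $C\delta\|\xi\|_\infty$. Lemma C.2 and the Lipschitz continuity of $\Phi$ give part 1.

For part 2, apply (5) in the direction $(\theta^j,1)$. By (4) and Lemma C.2, some $w=(x,x_s)\in W_0^\xi$ satisfies
$$\theta^j\cdot x+x_s\ge q^*(\theta^j)+\tfrac12\delta\|\xi\|_\infty\ge\theta^j\cdot x-q(x)+\tfrac12\delta\|\xi\|_\infty.$$
By (2), $\Phi(z_0^*+w)\ge\Phi^*+\delta\|\xi\|_\infty/4$. This gain is feasible by the first paragraph. ∎

For $s>1$ the functions $\nu_j$ overlap. Random signs keep the density positive.

**Lemma C.4 (Positivity).** There is a constant $c_1>0$ with the following property. Let $h\ge\varepsilon$, $K\le\varepsilon^{-2}$ and $\delta=c_1h^{(s+3)/2}\Lambda^{-1/2}$. Fix $\xi^1,\dots,\xi^K\in[-1,1]^N$, and let $\sigma\in\{\pm1\}^N$ be uniform. With probability at least $0.99$, all the functions $p_{\pm\sigma\xi^k}$ are positive. Here $\sigma\xi^k$ is the coordinatewise product.

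*Proof.* Fix $(\omega,t)$. Given the last $s-1$ coordinates of $\theta^j$, at most one value of its first coordinate makes $\nu_j(\omega,t)\ne0$. Thus
$$\sum_j\nu_j(\omega,t)^2\le Ch^{1-s}h^{-4}=Ch^{-s-3}.$$
The function $\sum_j\sigma_j\xi_j^k\nu_j$ has Lipschitz constant $O(Nh^{-3})=O(h^{-s-3})$.

Apply Hoeffding's inequality on a net of mesh $h^{s+3}$, with a union bound over the net and the clients. There are $\varepsilon^{-O(1)}$ events. With probability $0.99$, all these functions are therefore bounded by $Ch^{-(s+3)/2}\sqrt\Lambda$ in absolute value. Since $p\ge1/2$, a small $c_1$ suffices. ∎

### C.3 Communication

We use two published results.

**Fact 1** ([27, Lemma 2], based on [28]). Consider a protocol whose messages are visible to all players, and two input distributions $\mu_0,\mu_1$. Let $\Pi_b$, for $b\in\{0,1\}^K$, be the law of the transcript when the players receive independent inputs with laws $\mu_{b_k}$. Then the squared Hellinger distance satisfies
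$$\mathsf h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_k\mathsf h^2(\Pi_{\mathbf 0},\Pi_{e_k}),$$
where $e_k$ is the $k$-th unit vector and $C$ is absolute. The inequality extends to public coins by including them in the transcript and averaging.

**Fact 2** ([29]). Let two players hold $x,x'\in\{0,\dots,D\}^N$, where $D\ge2$ is fixed. Distinguishing $\|x-x'\|_\infty\le1$ from $\|x-x'\|_\infty\ge D$ with error $1/4$ takes $\Omega(N/D^2)$ bits of randomized communication.

The server has no input, so its messages can be computed from the uploads and the public coins. Both facts therefore apply with only the uploads counted.

**Lemma C.5.** Fix an integer $D\ge2$. There is $c_2>0$ such that, for all $K\ge2$ and all large $N$, some $\rho\ge c_2/\sqrt K$ has the following property. Let client $k$ hold $\xi^k\in[-1,1]^N$, and put $\bar\xi=\frac1K\sum_k\xi^k$. Distinguishing $\|\bar\xi\|_\infty\le\rho$ from $\|\bar\xi\|_\infty\ge D\rho$ with error $1/4$ takes $\Omega(NK/\log N)$ uploaded bits.

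*Proof.* First suppose $K<8D^2\log(100N)$. Give $x/D$ to $\lfloor K/2\rfloor$ clients, give $-x'/D$ to another $\lfloor K/2\rfloor$, and give zero to any remaining client. With $\rho=\lfloor K/2\rfloor/(KD)\ge1/(3D)$, Fact 2 gives the bound $\Omega(N)$, which is enough.

Otherwise put $\rho=\sqrt{2\log(100N)/K}$, so that $2D\rho\le1$. Under $P_0$, let all entries $\xi_j^k$ be independent uniform signs. Under $P_j$, change the mean of the entries $\xi_j^1,\dots,\xi_j^K$ to $2D\rho$.

By Hoeffding's inequality, $P_0(\|\bar\xi\|_\infty\le\rho)\ge0.98$ and $P_j(\bar\xi_j\ge D\rho)\ge0.99$. So the laws of the transcript $\Pi$ under $P_0$ and $P_j$ have total variation distance at least $0.4$. Their squared Hellinger distance is $\Omega(1)$.

If only the entry $\xi_j^k$ is biased, the likelihood ratio of the transcript is $1+2D\rho\,\mathbb E_0[\xi_j^k\mid\Pi]$. The resulting squared Hellinger distance is at most
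$$4D^2\rho^2\,\mathbb E_0\big[(\mathbb E_0[\xi_j^k\mid\Pi])^2\big]\le8D^2\rho^2\,I_0(\xi_j^k;\Pi),$$
by Pinsker's inequality, where $I_0$ is mutual information under $P_0$.

Apply Fact 1 and sum over $j$. Since the entries are independent under $P_0$,
$$N\le C\rho^2\sum_{j,k}I_0(\xi_j^k;\Pi)\le C\rho^2I_0(\xi^1,\dots,\xi^K;\Pi).$$
The last mutual information is at most the number of uploaded bits. ∎

**Proof of Theorem 5.6.** Fix an integer $D>8C_1+12$. Let $2\le K\le\varepsilon^{-2}\Lambda^{-14}$, and choose $h$ so that
$$\delta=c_1h^{(s+3)/2}\Lambda^{-1/2}=\varepsilon\sqrt K/c_2.$$
For small $\varepsilon$ we have $h\ge\varepsilon$, and $h$ tends to zero with $\varepsilon$ uniformly in $K$. Moreover
$$N\asymp(\varepsilon\sqrt{K\Lambda})^{-\gamma}\qquad\text{and}\qquad\delta\rho\ge\varepsilon.$$

Suppose a protocol meets Definition 3.2 with $b$ uploaded bits. We use it to solve the problem of Lemma C.5.

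The clients draw public signs $\sigma$ and run the protocol twice. Client $k$ uses instance $\sigma\xi^k$ in the first run and instance $-\sigma\xi^k$ in the second. A client whose density is not positive uses instance $0$ instead. After each run, every client reports the local gain of its classifier to accuracy $\varepsilon$, at a total cost of $O(K\Lambda)$ bits.

With probability at least $0.79$, the event of Lemma C.4 holds and both runs succeed. The global instances are then $\sigma\bar\xi$ and $-\sigma\bar\xi$. Lemma C.3 and $\varepsilon\le\delta\rho$ give two conclusions.

- If $\|\bar\xi\|_\infty\le\rho$, both estimated gains are at most $\Phi^*+(2C_1+1)\delta\rho$.
- If $\|\bar\xi\|_\infty\ge D\rho$, then one of $\pm\sigma\bar\xi$ has a coordinate equal to $\|\bar\xi\|_\infty$. The estimated gain in that run is at least $\Phi^*+(D/4-2)\delta\rho$.

By the choice of $D$, the server can tell these cases apart. Lemma C.5, with $\log N=O(\Lambda)$ and $\gamma<2$, now gives
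$$2b+O(K\Lambda)=\Omega(NK/\Lambda)=\Omega(\mathsf B/\Lambda^2).$$
Finally, $\varepsilon\sqrt K\le\Lambda^{-7}$ and $\gamma\ge1/2$, so $\mathsf B/\Lambda^2\ge K\Lambda^{3/2}$. The term $O(K\Lambda)$ is therefore negligible, and $b=\Omega(\mathsf B/\Lambda^2)$.

All instances used have equal weights, one public score and the same law of $(A,Y)$ at every client, and only uploads were counted. The problem is maximally hard. ∎
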